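# Mixing Moment and Wasserstein Ambiguity Can Rule Out Every Semidefinite Reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider distributionally robust optimization (DRO) on an ellipsoid with a convex piecewise affine loss. It has an exact semidefinite reformulation if the ambiguity set is given by first and second moments, and also if it is a Wasserstein ball around an empirical distribution. For the mixture of these sets, Liu, Yuan and Zhang use discrete approximation. We show that, in general, no semidefinite program of any size can make that approximation exact. Let the transport cost be Euclidean, and let the ellipsoid have dimension at least ten and distinct semi-axes. For every nominal point, a semidefinite description of size $M$ of the dual semi-infinite constraint has error at least $\exp(-CM^2)$. This holds for every rational Wasserstein order other than two. For order one, we construct a single strictly feasible instance whose worst-case objective has no semidefinite representation. In the other direction, suppose that the nominal distribution satisfies the moment conditions. Discretizing only the transport distance, at $J$ levels, then gives a semidefinite scheme for order one with error at most $\mathrm{Diam}_\Xi/(2J^2)$ in every dimension.

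**AMS subject classifications:** 90C15, 90C22, 90C47, 14P10

**Key words:** Distributionally robust optimization, moment conditions, Wasserstein metric, semidefinite representation, discrete approximation.

## 1. Introduction

A DRO model evaluates a decision under the worst distribution in an ambiguity set. Two standard ways to specify this set are moment conditions [6] and a Wasserstein ball around an empirical distribution [7]; see [12] for a survey. Imposing both uses more of the available information, but the resulting model may be harder to solve.

There are two main solution methods. The first dualizes the inner problem and rewrites the resulting semi-infinite constraints as linear matrix inequalities. Gao and Kleywegt [10] carry this out for a mixture in which the second moment matrix is bounded above in the semidefinite order. Their argument relies on the convexity of the quadratic multiplier, which is lost when second moments are prescribed or bounded entrywise.

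The second method restricts the support to $N$ points [13]. Liu, Yuan and Zhang [14, Theorem 3.5] apply it to general mixtures and bound its error by a multiple of the fill distance, which is at best of order $N^{-1/d}$ in dimension $d$. They motivate the method by remarking that the mixture obstructs conic reformulation [14, Section 3.3], but do not prove such an obstruction. This leaves open the strongest improvement of their result, namely a finite reformulation with no error.

We study this question on ellipsoids with quadratic moment functions, where each ambiguity set is tractable by itself. Our contributions are as follows.

- Under a condition that holds for all ellipsoids with $d\ge10$ and distinct semi-axes, the dual constraint of the mixture has no semidefinite representation, whatever the nominal point. Descriptions of size $M$ have error at least $\exp(-CM^2)$. Among rational Wasserstein orders, two is the only exception; see Theorem 4.1.
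- The obstruction persists for reformulations tailored to the data. Theorem 4.2 gives one fixed ambiguity set, with the nominal distribution as a Slater point, whose worst-case objective is not semidefinite representable.
- On every ellipsoid, if the nominal distribution satisfies the moment conditions, a semidefinite scheme has error $O(J^{-2})$ and size linear in $J$; see Theorem 5.1. No Hoffman constant enters the bound.

Scheiderer [16] found the first convex semialgebraic sets without semidefinite representations. Later examples include separable states [9] and copositive cones [4,15]. Our lower bound uses his principle that a representation forces local sums of squares, in the form developed by Fawzi [9] from the factorization theorem of [11].

The difficulty here is that all quadratic functions on an ellipsoid are covered by the S-lemma, and the mixture adds just one function. Most of our work goes into producing an obstruction from this one function. To our knowledge, no such result has been published for a moment–Wasserstein mixture with tractable components. Computational hardness does not explain it: the separation problem for order one has a fixed number of quadratic constraints, and such problems can be solved to any accuracy in polynomial time [3].

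Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball, and $\mathcal H$ is the Hausdorff distance. We write $\mathsf{dl}_{\rm W}$ for the Wasserstein metric of order one and $\mathbb H_{\rm W}$ for its Hausdorff distance. A *quadratic* is a polynomial of degree at most two, and *sos* means a sum of squares of polynomials. The constant $C$ may change from line to line.

## 2. Semidefinite representations

**Definition 2.1.** A set is *semidefinite representable* (SDr) *of size $M$* if it is an affine image of $\{w:A(w)\succeq0\}$, where $A$ is an affine map into the symmetric $M\times M$ matrices. A convex function is SDr if its epigraph is.

Linear and second-order cone formulations are special cases. SDr sets are closed under finite intersections, affine images and affine preimages, and the support function of a nonempty compact SDr set is SDr [2,16].

Let $\Xi=\{Bz:\|z\|\le1\}\subset\mathbb R^d$, where $B$ is symmetric with eigenvalues $0<\sigma_1\le\dots\le\sigma_d$. Let $P_0$ be the empirical distribution of $\bar\xi_1,\dots,\bar\xi_n\in\Xi$. The mixture type ambiguity set of [14] is

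$$\mathcal Q=\big\{P\in\mathscr P(\Xi):\ \mathbb E_P[\psi_{\rm E}]=\mu_{\rm E},\ \mathbb E_P[\psi_{\rm I}]\le\mu_{\rm I},\ \mathsf{dl}_{\rm W}(P,P_0)\le c\big\}.\tag{2.1}$$

We take the components of $\psi=(\psi_{\rm E},\psi_{\rm I})$ to be quadratics. For $x=(a_t,b_t)_{t\le T_0}$, the worst-case objective is

$$\vartheta(x)=\sup_{P\in\mathcal Q}\mathbb E_P\Big[\max_{t\le T_0}(a_t^T\xi+b_t)\Big].\tag{2.2}$$

By [17], the masses $p$, first moments $m$ and second moments $S$ of finite nonnegative measures on $\Xi$ are characterized by

$$Z=\begin{pmatrix}p&m^T\\ m&S\end{pmatrix}\succeq0,\qquad \langle B^{-2},S\rangle\le p.\tag{2.3}$$

The dual statement is the S-lemma: nonnegativity of a quadratic on $\Xi$ is described by one matrix inequality of order $d+1$ and one scalar inequality.

**Example 2.1.** Split $P$ according to the atom $i$ from which mass is transported and the active piece $t$. This gives matrices $Z_{it}$ satisfying (2.3). The moment conditions and the squared transport cost are linear in these matrices. Thus, for a nonempty ambiguity set, $\vartheta$ is the support function of a compact SDr set if the Wasserstein constraint is absent or has order two. The same holds for order one without moment conditions, since Jensen's inequality then reduces the constraint to $\sum_{i,t}\|m_{it}-p_{it}\bar\xi_i\|\le c$.

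For the mixture, the Lagrange dual of (2.2) has the constraints

$$a_t^T\xi+b_t\le\pi^T\psi(\xi)+\lambda\|\xi-\bar\xi_i\|+\lambda_i,\qquad\forall\xi\in\Xi.$$

The scheme in [14, (5.14)] keeps finitely many values of $\xi$. To study these constraints for a general order $r\ge1$, fix $\bar\xi\in\Xi$ and put $g(\xi)=\|\xi-\bar\xi\|^r$. For a pair $\varphi=(Q,\lambda)$ with $Q$ a quadratic, write $\varphi(\xi)=Q(\xi)+\lambda g(\xi)$, and let $\|\varphi\|$ be the norm of its coefficient vector. Each dual constraint expresses membership in a cone

$$\mathcal C_r=\{\varphi=(Q,\lambda):\ \lambda\ge0,\ \varphi(\xi)\ge0\ \ \forall\xi\in\Xi\}.\tag{2.4}$$

The cone $\mathcal C_2$ is SDr by the S-lemma.

## 3. Quartics that are not sums of squares

This section constructs a polynomial that will appear as a local model of the multipliers in $\mathcal C_r$. We use two classical facts. First, the sos polynomials of degree at most a given number form a closed cone. Second, the Choi–Lam polynomial [5]

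$$\mathrm{CL}(t)=t_1^2t_2^2+t_1^2+t_2^2+t_3^4-4t_1t_2t_3$$

is not sos.

### 3.1. Product of two squared norms

**Lemma 3.1.** *There is a quadratic $Q$ on $\mathbb R^3\times\mathbb R^3$ such that $H(a,b)=\|a\|^2\|b\|^2+Q(a,b)$ is nonnegative and not sos.*

*Proof.* Suppose that every nonnegative polynomial of this form is sos. Write $\zeta=(a,b)$ and put

$$H_0=\|a\|^2\|b\|^2-2a^Tb+1,\qquad \mathcal Z=\{H_0=0\}=\{(a,a/\|a\|^2):a\ne0\}.$$

*Step 1.* We claim that if a quadratic $Q$ is nonnegative on $\mathcal Z$ and $\eta>0$, then $\tilde Q=Q+\eta(1+\|\zeta\|^2)$ agrees on $\mathcal Z$ with a sum of squares of quadratics.

Let $\zeta'$ be a point of $\mathcal Z$ nearest to $\zeta$, at distance $\delta$. For $a\neq0$ we have $H_0=\|a\|^2\,\|b-a/\|a\|^2\|^2$, and symmetrically in $b$. Hence $\delta^2\le4H_0$ if $\max(\|a\|,\|b\|)\ge1/2$. Otherwise $H_0\ge1/2$ and $\delta^2\le9/2$. Thus $\delta^2\le9H_0$ everywhere. Expanding at $\zeta'$ gives

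$$\tilde Q(\zeta)\ge\eta(1+\|\zeta'\|^2)-C(1+\|\zeta'\|^2)^{1/2}\delta-C\delta^2\ge-C'\delta^2$$

for some $C'>0$. So $\tilde Q+9C'H_0$ is nonnegative, and therefore sos. This proves the claim. At most 28 squares are needed, since the quadratics form a space of that dimension.

*Step 2.* Put $A^\pm=(a\pm b)/2$. For $0<h\le1$, define

$$X=\frac{A_2^+}{h^3},\quad Y=\frac{A_3^+}{h^2},\quad W=\frac{2(1-A_1^+)}{h^4},\quad V=\frac{A_2^-}{h^6},\quad T=\frac{\|A^-\|}{h^3},$$

and consider the quadratic

$$Q_h=(1+2h)(V^2+T^2+X^2+W^2)-4VY.$$

On $\mathcal Z$, the vectors $A^\pm$ are parallel and $\|A^+\|^2-\|A^-\|^2=1$. Consequently,

$$(A_3^+)^2\le2(1-A_1^+)+\|A^-\|^2,\qquad A_2^-=A_1^-A_2^++(1-A_1^+)A_2^-.$$

These relations give $|Y|\le|W|^{1/2}+hT$ and $|V|\le T(|X|+h|W|)$. By the arithmetic-geometric mean inequality,

$$4|VY|\le V^2+W^2+2|V|+2h(V^2+T^2),\qquad 2|V|\le T^2+(1+h)X^2+2hW^2.$$

Hence $Q_h\ge0$ on $\mathcal Z$. By Step 1, there are quadratics $q_{j,h}$ with

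$$Q_h+h(1+\|\zeta\|^2)=\sum_{j=1}^{28}q_{j,h}^2\quad\text{on }\mathcal Z.\tag{3.1}$$

*Step 3.* For $\|t\|\le1/2$, define $\zeta(t)\in\mathcal Z$ by

$$A^+=\sqrt{1+t_1^2}\;\omega,\qquad A^-=t_1\omega,\qquad \omega=\Big(\sqrt{1-t_2^2-t_3^2},\,t_2,\,t_3\Big).$$

Let $t^h=(h^3t_1,h^3t_2,h^2t_3)$. At $\zeta(t^h)$, as $h\to0$,

$$(V,T^2,X,Y,W)\to(t_1t_2,\ t_1^2,\ t_2,\ t_3,\ t_3^2)$$

uniformly in $t$. So the left side of (3.1), evaluated at $\zeta(t^h)$, converges uniformly to $\mathrm{CL}(t)$. In particular, the values $q_{j,h}(\zeta(t^h))$ stay bounded.

The coefficients of $Q_h$ are $O(h^{-12})$, so (3.1) gives $|q_{j,h}(\zeta(t))|\le Ch^{-6}$ for $\|t\|\le1/2$. The functions $q_{j,h}\circ\zeta$ belong to a fixed finite dimensional space of smooth functions. By equivalence of norms, their fourth derivatives are also $O(h^{-6})$. Replacing them by their cubic Taylor polynomials at zero therefore changes their values at $t^h$ by $O(h^{-6}h^8)$.

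It follows that $\mathrm{CL}$ is a limit of sums of squares of cubics. Hence it is sos, a contradiction. □

### 3.2. Quartic regularization of a reducible cubic

We next transfer this example to a cubic polynomial plus a multiple of $\|u\|^4$. Sufficient conditions for polynomials of this shape to be sos are studied in [18].

**Lemma 3.2.** *Let $q$ be a quadratic form on a Euclidean space $E$ of dimension $m\ge9$, with eigenvalues $\theta_1\le\dots\le\theta_m$ and $\theta_3<\theta_{m-2}$. Let $v$ be a unit eigenvector for $\theta_4$. Then there are $\kappa>0$, $\mu\in\mathbb R$ and a quadratic $Q_0$ such that*

$$F(u)=\kappa\|u\|^4+(v^Tu)\big(q(u)+\mu\|u\|^2\big)+Q_0(u)\tag{3.2}$$

*is positive on $E$ and not sos.*

*Proof.* Put $\alpha=\theta_3$ and $\beta=\theta_{m-2}$. By the converse of Cauchy's interlacing theorem [8], every sequence that interlaces the spectrum of a real quadratic form is the spectrum of its restriction to some hyperplane. Start from an eight dimensional invariant subspace of $v^\perp$ and apply this twice:

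$$(\theta_1,\theta_2,\alpha,\theta_5,\theta_6,\beta,\theta_{m-1},\theta_m)\to(\theta_2,\alpha,\alpha,\theta_5,\beta,\beta,\theta_{m-1})\to(\alpha,\alpha,\alpha,\beta,\beta,\beta).$$

Adjoining $v$ gives a subspace $E_0$ with orthonormal coordinates $(s,a,b)\in\mathbb R\times\mathbb R^3\times\mathbb R^3$, where $s=v^Tu$. We order them so that the form

$$\tilde q(u)=\frac{2q(u)-(\alpha+\beta)\|u\|^2}{\beta-\alpha}$$

equals $\|a\|^2-\|b\|^2+\chi s^2$ on $E_0$. Since $\alpha\le\theta_4\le\beta$, we have $|\chi|\le1$.

Take $Q$ and $H$ from Lemma 3.1. Extend the coordinates to $E$ by orthogonal projection, and define

$$F_h(u)=\|u\|^4+2s\tilde q(u)+s^2+4h^4Q(a/h,b/h).$$

On $E_0$,

$$F_h=(s+\tilde q)^2+(\|u\|^2+\tilde q)(\|u\|^2-\tilde q)+4h^4Q(a/h,b/h)\ge4h^4H(a/h,b/h)\ge0.$$

The same identity shows that, as $h\to0$,

$$h^{-4}F_h\big(h^2(\|b\|^2-\|a\|^2),ha,hb\big)\to4H(a,b)$$

in the space of polynomials of degree at most eight. Thus $F_h|_{E_0}$ is not sos for some $h>0$. For small $\eta>0$, neither is $(F_h+\eta)|_{E_0}$.

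The set $\{u\in E:F_h+\eta\le0\}$ is compact and disjoint from $E_0$. Adding a large multiple of the squared distance to $E_0$ therefore makes $F_h+\eta$ positive without changing its restriction to $E_0$. Multiplication by $(\beta-\alpha)/4$ gives (3.2). □

## 4. Lower bounds for the mixture type ambiguity set

We need the ellipsoid to differ from a ball in enough directions.

**Assumption 4.1.** We have $d\ge10$ and $\sigma_5<\sigma_{d-3}$.

For $d\ge10$ this holds whenever the semi-axes are distinct, however close $\Xi$ is to a ball. Constants in this section may depend on $B$, $\bar\xi$ and $r$.

### 4.1. Multipliers near a farthest point

Suppose that Assumption 4.1 holds and $r\ne2$. Let $z_*$ maximize $k(z)=\|Bz-\bar\xi\|^2$ on the unit sphere. Put $E=z_*^\perp$, and let $\theta_1\le\dots\le\theta_{d-1}$ be the eigenvalues of $q(u)=\|Bu\|^2$ on $E$. The optimality conditions give $\nabla k(z_*)=2wz_*$ with $w\ge\theta_{d-1}$. By interlacing,

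$$\theta_4\le\sigma_5^2<\sigma_{d-3}^2\le\theta_{d-3}\le w.$$

Hence Lemma 3.2 applies, and we fix its vector $v$ and polynomial $F$. With $\Gamma(t)=t^{r/2}$, we have $g(Bz)=\Gamma(k(z))$ and

$$\gamma:=2(\theta_4-w)\,\Gamma''(k(z_*))\ne0.$$

We parametrize the boundary near $Bz_*$ by

$$z(y)=y+\sqrt{1-\|y\|^2}\,z_*,\qquad \xi(y)=Bz(y),\qquad y\in E,\ \|y\|\le1/2,$$

and put $\Omega_\tau=\{y\in E:\|y-\tau v\|<\tau^2\}$. For use in Section 4.3, we also define the SDr cone

$$\mathcal D=\Big\{(Q,\lambda):\ \lambda\ge0,\ \ \nabla^2Q\ge0\text{ entrywise},\ \ \tfrac12\nabla^2Q+\tfrac{\lambda}{\sigma_d}I\succeq0\Big\}.$$

**Lemma 4.1.** *There is a constant $C_0$ with the following property. Let $|\tau|$ be sufficiently small, with $\gamma\tau>0$. For every $y_0\in\Omega_\tau$ and $0<h\le\tau^2$, there is $\varphi\in\mathcal C_r$ such that $\|\varphi\|\le C_0$ and*

$$\big|h^{-4}\varphi(\xi(y_0+hU))-F(U)\big|\le C_0|\tau|,\qquad U\in E,\ \|U\|\le1.\tag{4.1}$$

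*If in addition*

$$r=1,\qquad\bar\xi=0,\qquad z_*\text{ has positive entries},\tag{4.2}$$

*then $\varphi\in\mathcal D$.*

*Proof.* All error terms below are uniform in $\tau$, $y_0$, $h$ and $\|z\|\le1$. Let $z_0=z(y_0)=z_*+\tau v+O(\tau^2)$. Put

$$\Delta=z-z_0,\qquad\rho=\big(2(1-z_0^Tz)\big)^{1/2},$$

and let $u$ be the orthogonal projection of $\Delta$ onto $E$. Then $\|u\|\le\|\Delta\|\le\rho\le2$. Since $z_*^T\Delta=-\rho^2/2+(z_*-z_0)^T\Delta$, we also have $\Delta=u+O(\rho^2+|\tau|\rho)$.

Using $\nabla k(z_0)=2wz_0+2(B^2-wI)(z_0-z_*)$, we obtain

$$\ell:=\nabla k(z_0)^T\Delta=2\tau(\theta_4-w)\,v^Tu+O(\rho^2+\tau^2\rho),\qquad \|B\Delta\|^2=q(u)+O(\rho^3+|\tau|\rho^2).$$

Let $g_2$ be the quadratic Taylor polynomial of $g$ at $Bz_0$. The function $g$ is smooth near $Bz_*$ and bounded on $\Xi$. Therefore, on the whole unit ball,

$$\begin{aligned}(g-g_2)(Bz)&=\Gamma''(k(z_0))\,\ell\,\|B\Delta\|^2+\tfrac16\Gamma'''(k(z_0))\,\ell^3+O(\rho^4)\\&=\gamma\tau\,(v^Tu)\,q(u)+O(\rho^4+\tau^2\rho^3).\end{aligned}\tag{4.3}$$

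Both $U=u/h$ and $R=\rho^2/h^2$ are affine functions of $\xi=Bz$, and $R\ge\|U\|^2$ on $\Xi$. With $\Lambda=\mu^2/(8\kappa)$ and $\lambda=h/(\gamma\tau)>0$, define

$$\varphi=h^4\Big[\kappa R^2+\mu(v^TU)R+\Lambda(R-\|U\|^2)+Q_0(U)\Big]+\lambda(g-g_2).\tag{4.4}$$

This has the form $Q+\lambda g$ with bounded coefficients. By (4.3) and $h\le\tau^2$,

$$h^{-4}\varphi=F(U)+(R-\|U\|^2)\Big[\kappa(R+\|U\|^2)+\mu v^TU+\Lambda\Big]+O\big(|\tau|(1+R^2)\big).\tag{4.5}$$

The square bracket in (4.5) is at least $\kappa(R-\|U\|^2)$ by the choice of $\Lambda$. Also, $F(U)$ is at least a positive multiple of $1+\|U\|^4$. The first two terms thus sum to at least a positive multiple of $1+R^2$, so $\varphi\in\mathcal C_r$ for small $|\tau|$.

At $z=z(y_0+hU)$ with $\|U\|\le1$, we have $u=hU$, $\rho=\|\Delta\|$ and $z_*^T\Delta=O(|\tau|h)$. Hence $R-\|U\|^2=O(\tau^2)$, and (4.5) gives (4.1).

Finally, assume (4.2). Then $Bz_*=\sigma_dz_*$. Put $n_0=B^{-1}z_0$. By (4.4), the homogeneous quadratic part of $Q$ is

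$$4\kappa(n_0^T\xi)^2-2h\mu(v^TB^{-1}\xi)(n_0^T\xi)-\tfrac\lambda2\,\xi^T\nabla^2g(Bz_0)\,\xi+O(h^2)\|\xi\|^2.$$

As $\tau\to0$, its matrix tends to $4\kappa\sigma_d^{-2}z_*z_*^T$, whose entries are positive. After completing the square in the first two terms, we see that it is at least

$$-\Big(Ch^2+\frac{\lambda}{2\|Bz_0\|}\Big)\|\xi\|^2.$$

Since $h^2/\lambda\to0$ and $\|Bz_0\|\to\sigma_d$, we conclude that $\varphi\in\mathcal D$ for small $|\tau|$. □

### 4.2. The semi-infinite constraint

We can now state the main result.

**Theorem 4.1.** *Suppose (a) Assumption 4.1 holds, and (b) $r\ge1$ is rational and $r\ne2$. For every $\bar\xi\in\Xi$, there is $C>0$ such that every SDr set $\mathcal S$ of size $M$ satisfies*

$$\mathcal H(\mathcal S,\ \mathcal C_r\cap\mathbb B)\ge\exp(-CM^2).\tag{4.6}$$

*In particular, $\mathcal C_r$ is not SDr. Under (4.2), the same conclusions hold with $\mathcal C_1\cap\mathcal D$ in place of $\mathcal C_r$.*

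*Proof.* Let $\mathcal K$ be the cone in question, intersected with $\mathbb B$. Choose a finite set $\mathcal V$ of nonzero vectors in the unit ball of $E$ on which no nonzero polynomial of degree at most four vanishes identically. Since $F$ is not sos, there is $\eta>0$ such that

$$\max_{U\in\mathcal V}|F(U)-G(U)|\ge4\eta\quad\text{for every sos }G\text{ of degree at most four}.\tag{4.7}$$

Fix $\tau$ as in Lemma 4.1 with $C_0|\tau|\le\eta$ and $\Omega_\tau\subset\frac14\mathbb B$. Fix $L$ such that $|\varphi(\xi)|\le L\|\varphi\|$ on $\Xi$. It suffices to show that $\mathcal H(\mathcal S,\mathcal K)<\epsilon\le1$ implies $\epsilon\ge\exp(-CM^2)$.

*Step 1: factorization.* Write $\mathcal S=\{\pi(w):A(w)\succeq0\}$ with $\pi$ affine. By compactness, there are finitely many feasible $w_i$ such that the open $\epsilon$-balls around the points $\pi(w_i)$ cover $\mathcal K$. Choose $\varsigma>\max_i\operatorname{tr}A(w_i)$ and put

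$$Y(w)=\varsigma^{-1}\operatorname{diag}\big(A(w),\ \varsigma-\operatorname{tr}A(w)\big).$$

These matrices have trace one. Let $\mathcal L$ be the span of those that are positive semidefinite.

Since $\mathcal S$ is bounded, the linear part of $\pi$ vanishes on the kernel of the linear part of $A$. Hence $Y(w)\mapsto\pi(w)$ defines a linear map $\Pi$ on $\mathcal L$. It sends every positive semidefinite element of trace one into $\mathcal S$. After removing the common kernel of the matrices in $\mathcal L$, we may assume that $\mathcal L$ contains a positive definite matrix. Their order is at most $M+1$.

For $\|y\|\le1/2$, consider the following linear equations in a symmetric matrix $X$:

$$\langle X,Y\rangle=(\Pi Y)(\xi(y))+L\epsilon\operatorname{tr}Y,\qquad\forall Y\in\mathcal L.\tag{4.8}$$

The right side is positive for every nonzero $Y\succeq0$ in $\mathcal L$. By separation, (4.8) has a positive definite solution. Its positive semidefinite solutions are bounded uniformly in $y$, because $\mathcal L$ contains a positive definite matrix. Let $X(y)$ maximize $\log\det X$ among them. By strict concavity, $X(y)$ is the unique positive definite solution with $X^{-1}\in\mathcal L$.

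Put $K=(M+1)^2$, and let $\mathcal F$ be the space of functions of $y$ spanned by the entries of $X(y)^{1/2}$. Given $\varphi\in\mathcal K$, choose $Y\succeq0$ of trace one in $\mathcal L$ with $\|\Pi Y-\varphi\|<\epsilon$. The entries $f_j$ of $Y^{1/2}X(y)^{1/2}$ are at most $K$ functions in $\mathcal F$, and (4.8) gives

$$\Big|\varphi(\xi(y))-\sum_jf_j(y)^2\Big|\le2L\epsilon,\qquad|f_j(y)|\le\sqrt{3L}.\tag{4.9}$$

By Auerbach's lemma, $\mathcal F$ has a basis of at most $K$ functions $e_i$ of supremum norm one, in which the coefficients of any $f\in\mathcal F$ are bounded by $\sup|f|$.

*Step 2: restriction to lines.* Fix a basis function $e$, a point $y$ and $U\in\mathcal V$. The graph of $t\mapsto e(y+tU)$ is the projection of the real zero set of one polynomial of bounded degree in $O(M^2)$ variables. To see this, introduce variables for $X^{1/2}$, $X^{-1}$, $z(y+tU)$ and the value of $g$, which is algebraic because $r$ is rational. Express the sign conditions by squares and Gram factors, and add the squares of all the equations.

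We use effective quantifier elimination [1, Theorem 14.16] in the following form: the projection to the plane of a bounded degree real hypersurface in $\nu$ variables is described by sign conditions on $2^{O(\nu)}$ polynomials of degree $2^{O(\nu)}$. Let $\Psi(t,e)$ be the square-free part of the product of the nonzero polynomials describing our graph. Its degree is at most $D=\exp(CM^2)$. It vanishes on the graph, which has empty interior.

Remove the $O(D^2)$ zeros of the leading coefficient and the discriminant of $\Psi$ with respect to $e$. On each remaining interval, the real roots form disjoint analytic branches along which all the describing polynomials have constant sign. The graph therefore follows one branch.

Implicit differentiation gives $e^{(4)}=\Psi_4/(\partial_e\Psi)^7$ with $\deg\Psi_4\le7D$. By Bézout's theorem, applied to the irreducible factors of $\Psi$, the function $e^{(4)}$ has $O(D^2)$ isolated zeros. Thus, after removing $O(D^2)$ points in total, $e$ is smooth with monotone third derivative on each remaining interval.

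*Step 3: choice of the base point.* For $0<\delta\le1/20$, call $y\in\Omega_\tau$ *good* if all the functions $t\mapsto e_i(y+tU)$, $U\in\mathcal V$, are $C^3$ with monotone third derivative on $(-5\delta,5\delta)$. This is a semialgebraic condition. By Step 2 and Fubini's theorem, the points that are not good have measure at most $CKD^2\delta$.

Semialgebraic functions are $C^2$ outside a closed null set. Taking $\delta$ to be a small constant multiple of $1/(KD^2)$, we therefore find a good point $y_0\in\Omega_\tau$ near which all $e_i$ are $C^2$.

A monotone third derivative lies between the backward and forward third difference quotients with step $\delta$. So on each of our lines through $y_0$, the third derivative of $e_i$ is at most $8\delta^{-3}$ in absolute value for $|t|\le\delta$. Write $f^{[2]}$ for the quadratic Taylor polynomial of $f$ at $y_0$. For the functions in (4.9), we obtain

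$$\big|(f_j-f_j^{[2]})(y_0+hU)\big|\le CK(h/\delta)^3,\qquad U\in\mathcal V,\ 0<h\le\delta.\tag{4.10}$$

*Step 4: comparison with $F$.* Let $h=c_0\delta^3K^{-3/2}$, where $c_0\le\min(1,\tau^2)$ is a small positive constant. Take $\varphi$ from Lemma 4.1 for this $y_0$ and $h$, and apply (4.9) to $\varphi/C_0\in\mathcal K$.

Suppose that $2LC_0\epsilon\le\eta h^4$. Then (4.1) yields

$$\Big|F(U)-C_0\sum_j\big(h^{-2}f_j(y_0+hU)\big)^2\Big|\le2\eta,\qquad U\in\mathcal V.$$

In particular, the vector $(h^{-2}f_j(y_0+hU))_j$ has norm bounded independently of $M$. By (4.10), replacing each $f_j$ by $f_j^{[2]}$ changes this vector by at most $CK^{3/2}h\delta^{-3}=Cc_0$. For small $c_0$, we obtain a sum of squares of quadratics in $U$ within $3\eta$ of $F$ on $\mathcal V$. This contradicts (4.7).

Hence $\epsilon>\eta h^4/(2LC_0)\ge\exp(-CM^2)$, which proves (4.6). If the cone were SDr, then so would be $\mathcal K$, and $\mathcal S=\mathcal K$ would violate this bound. □

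### 4.3. A fixed DRO problem

Theorem 4.1 excludes an exact rewriting of the dual constraint. One might still hope for a reformulation that uses the particular moment data and radius. The next theorem shows that this can fail as well.

**Theorem 4.2.** *Suppose (a) Assumption 4.1 holds, and (b) $B$ has an eigenvector for $\sigma_d$ with positive entries. Let $T_0=(d+1)(d+2)+2$. There are $c>0$ and a matrix $\Sigma$ with positive entries such that, for*

$$\mathcal Q=\big\{P\in\mathscr P(\Xi):\ \mathbb E_P[\xi]=0,\ \ \mathbb E_P[\xi_i\xi_j]\le\Sigma_{ij}\ \forall i,j,\ \ \mathsf{dl}_{\rm W}(P,\delta_0)\le c\big\},\tag{4.11}$$

*the function $\vartheta$ in (2.2), restricted to $\|x\|_\infty\le1$, is not SDr.*

*Proof.* Take $r=1$ and $\bar\xi=0$, and let $z_*$ be the unit eigenvector in (b), so that (4.2) holds. Put $\Phi(\xi)=(1,\xi,(\xi_i\xi_j)_{i\le j},\|\xi\|)$.

We first show that $\Phi(0)$ and $\Phi(\partial\Xi)$ span the ambient space. Suppose that $Q+\lambda\|\cdot\|$ vanishes on $\partial\Xi\cup\{0\}$. On the ellipse through the shortest and longest axes, $Q$ is a trigonometric polynomial. The function $(\sigma_1^2\cos^2t+\sigma_d^2\sin^2t)^{1/2}$ is not, because its radicand has simple complex zeros. Thus $\lambda=0$. Now $Q$ has three zeros on every line through the origin, so $Q=0$.

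We can therefore choose $\xi^0=0$ and a symmetric set $\{\xi^1,\dots,\xi^T\}\subset\partial\Xi$ containing $\pm\sigma_dz_*$, with $T\le(d+1)(d+2)$, such that the vectors $\Phi(\xi^t)$ span. Let $P^*$ be a symmetric distribution with positive mass at each of these points and with nearly all its mass at $\pm\sigma_dz_*$. Define

$$\Sigma=\mathbb E_{P^*}[\xi\xi^T],\qquad c=\mathbb E_{P^*}\|\xi\|.$$

Then $c>0$ and all entries of $\Sigma$ are positive.

For $\varphi=(Q,\lambda)\in\mathcal D$, define the affine functions $l_0(\xi)=Q(0)+\nabla Q(0)^T\xi$ and

$$l_t(\xi)=\varphi(\xi^t)+\nabla\varphi(\xi^t)^T(\xi-\xi^t)-2\lambda\sigma_d\big(1-\xi^TB^{-2}\xi^t\big),\qquad t=1,\dots,T.$$

They satisfy $l_t(\xi^t)=\varphi(\xi^t)$ and $l_t\le\varphi$ on $\Xi$. For $t=0$, the inequality follows from $\varphi-l_0\ge\lambda\|\xi\|(1-\|\xi\|/\sigma_d)$. For $t\ge1$, it follows from the convexity of $\varphi+(\lambda/\sigma_d)\|\cdot\|^2$ and the estimate $\|\xi-\xi^t\|^2\le2\sigma_d^2(1-\xi^TB^{-2}\xi^t)$.

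Let $x(\varphi)$ list the coefficients of the loss $f=\max(0,l_0,\dots,l_T)$, repeating pieces if necessary. The map $\varphi\mapsto x(\varphi)$ is linear. We claim that

$$\mathcal C_1\cap\mathcal D=\big\{\varphi\in\mathcal D:\ \vartheta(x(\varphi))\le\mathbb E_{P^*}[\varphi]\big\}.\tag{4.12}$$

If $\varphi\ge0$ on $\Xi$, then $f\le\varphi$. The sign conditions in $\mathcal D$ give $\mathbb E_P[f]\le\mathbb E_P[\varphi]\le\mathbb E_{P^*}[\varphi]$ for every $P\in\mathcal Q$.

Conversely, suppose that $\varphi(\xi')<0$ for some $\xi'\in\Xi$. Write $\Phi(\xi')=\sum_t\alpha_t\Phi(\xi^t)$. For small $s>0$, the measure $P^*-s\sum_t\alpha_t\delta_{\xi^t}$ is nonnegative. Adding $s\delta_{\xi'}$ gives a measure $P$ with $\mathbb E_P[\Phi]=\mathbb E_{P^*}[\Phi]$, so $P\in\mathcal Q$. Since $f(\xi^t)\ge\varphi(\xi^t)$ and $f(\xi')\ge0>\varphi(\xi')$, we have

$$\mathbb E_P[f]>\mathbb E_P[\varphi]=\mathbb E_{P^*}[\varphi].$$

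This proves (4.12).

If $\vartheta$ were SDr on the unit cube, (4.12) would make the intersection of $\mathcal C_1\cap\mathcal D$ with a small ball around zero SDr. After rescaling, this contradicts Theorem 4.1. □

**Remark 4.1.** In (4.11), the nominal distribution $\delta_0$ satisfies every inequality strictly, and the prescribed mean lies in the interior of $\Xi$. By Example 2.1, the objective becomes SDr if we delete the moment conditions, delete the Wasserstein constraint, or change its order to two.

## 5. Discrete approximation of the transport distance

Although a semidefinite scheme cannot always be exact, its rate need not deteriorate with the dimension. We discretize the classical formula $\varrho=\inf_{s>0}\frac12(s+\varrho^2/s)$. For $J\ge1$, put

$$s_j=\mathrm{Diam}_\Xi\frac{j^2}{J^2},\qquad g_J(\varrho)=\min_{1\le j\le J}\frac12\Big(s_j+\frac{\varrho^2}{s_j}\Big),\qquad\epsilon_J=\frac{\mathrm{Diam}_\Xi}{2J^2}.$$

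Let $\mathcal Q^J$ consist of the distributions on $\Xi$ that satisfy the moment conditions in (2.1) and have a coupling with $P_0$ under which $\mathbb E\,g_J(\|\xi-\xi'\|)\le c+\epsilon_J$.

**Theorem 5.1.** *Let $\Xi$ be an ellipsoid of any dimension.*

*(i) If $P_0$ satisfies the moment conditions, then $\mathcal Q\subseteq\mathcal Q^J$ and $\mathbb H_{\rm W}(\mathcal Q^J,\mathcal Q)\le\epsilon_J$.*

*(ii) The worst-case expectation (2.2) over $\mathcal Q^J$ is the value of a semidefinite program with $nJT_0$ matrix blocks of order $d+1$.*

*(iii) There is an SDr set of size $J(d+2)+O(d^2)$ within Hausdorff distance $\epsilon_J$ of $\mathcal C_1\cap\mathbb B$.*

*Proof.* We have $g_J(\varrho)-\varrho=\min_j(\varrho-s_j)^2/(2s_j)$. On $[0,s_1]$ this is at most $s_1/2=\epsilon_J$. On $[s_j,s_{j+1}]$, use the index $j$ below $\sqrt{s_js_{j+1}}$ and the index $j+1$ above it. This gives the bound $\frac12(\sqrt{s_{j+1}}-\sqrt{s_j})^2=\epsilon_J$. Thus

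$$\varrho\le g_J(\varrho)\le\varrho+\epsilon_J,\qquad0\le\varrho\le\mathrm{Diam}_\Xi.\tag{5.1}$$

Part (i). By (5.1), $\mathcal Q\subseteq\mathcal Q^J$, and every $P\in\mathcal Q^J$ satisfies $\mathsf{dl}_{\rm W}(P,P_0)\le c+\epsilon_J$. We use the convexity argument of [14, Theorem 3.4]: the distribution $(cP+\epsilon_JP_0)/(c+\epsilon_J)$ belongs to $\mathcal Q$ and lies within $\epsilon_J$ of $P$.

Part (ii). Maximize $\sum_{i,j,t}(a_t^Tm_{ijt}+b_tp_{ijt})$ over matrices $Z_{ijt}$ satisfying (2.3). Impose the moment conditions on their sum, together with $\sum_{j,t}p_{ijt}=1/n$ for each $i$ and

$$\sum_{i,j,t}\Big(\frac{s_jp_{ijt}}2+\frac{\operatorname{tr}S_{ijt}-2\bar\xi_i^Tm_{ijt}+\|\bar\xi_i\|^2p_{ijt}}{2s_j}\Big)\le c+\epsilon_J.$$

Split a feasible coupling according to the atom $i$, a minimizing index $j$ and a maximizing piece $t$. This gives feasible matrices with the same objective value. Conversely, feasible matrices have representing measures on $\Xi$. Their sum belongs to $\mathcal Q^J$, and its expected loss is at least the objective value.

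Part (iii). Take the pairs $(Q,\lambda)\in\mathbb B$ with $\lambda\ge0$ and $Q(\xi)+\lambda g_J(\|\xi-\bar\xi\|)\ge0$ on $\Xi$. The S-lemma, applied $J$ times, gives the stated size. By (5.1), this set contains $\mathcal C_1\cap\mathbb B$, and each of its elements satisfies $(Q+\lambda\epsilon_J,\lambda)\in\mathcal C_1$. Projection onto the closed convex cone $\mathcal C_1$ does not increase the norm, so the claim follows. □

**Remark 5.1.** The set (4.11) contains the uniform distribution on a small ball. By a volume estimate, every scheme that restricts the support to $N$ points has $\mathbb H_{\rm W}$-error at least a constant times $N^{-1/d}$ on this instance. Theorem 5.1 achieves $O(J^{-2})$ with $O(J)$ matrix blocks, while Theorem 4.2 shows that no semidefinite program represents the objective exactly.

**Remark 5.2.** Two questions remain open. Our lower bounds do not cover ellipsoids that violate Assumption 4.1, in particular round balls. Also, under that assumption, we have only located the best error of size $M$ for $\mathcal C_1\cap\mathbb B$ between $\exp(-CM^2)$ and $CM^{-2}$.
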